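# The Price of Conv-Basis Gradients: Lower Bounds from Rectangular Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the attention scores on $n$ tokens of hidden dimension $d$ have a $k$-$\mathsf{conv}$ basis. Liang, Liu, Shi, Song, Xu and Yin compute the attention output in $O(knd\log n)$ time and its gradient in $O(knd^2\log n)$ time. We ask whether the second factor of $d$ can be removed. We prove that arithmetic circuits of size $n^{1+o(1)}d^\beta$ for the gradient force $\beta\ge 1/\alpha$, already for $k=1$, where $\alpha$ is the dual exponent of matrix multiplication. The best known bound is $\alpha\ge1/2$, and a matching impossibility result has been announced. If $\alpha=1/2$, the exponent in $d^2$ is therefore optimal. Assuming only $\omega>2$, we still get $\beta>4/3$, so the backward pass is polynomially harder than the forward pass. The same bounds apply to inference whose error is $o(\epsilon)$ on scores that are $\epsilon$-close to a convolution. Our hard attention heads store the coefficients of a fast matrix multiplication algorithm in their filters. For approximate gradients on a word RAM, we give a separate reduction from counting tetrahedra.

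## 1 Introduction

Large language models spend much of their long-context computation on self-attention. Given queries and keys $Q,K\in\mathbb R^{n\times d}$, an attention head applies a softmax to the $n\times n$ matrix $QK^\top$. Fast algorithms avoid writing this matrix down by assuming that it has some structure.

The conv-basis method [LLS+24] assumes that the masked scores are close to a sum of $k$ sub-convolution matrices. Its forward pass runs $O(k)$ Fast Fourier Transforms (FFTs) for each of the $d$ value coordinates. Its backward pass runs $O(k)$ FFTs for each *pair* of a key coordinate and a value coordinate. The running times are $O(knd\log n)$ and $O(knd^2\log n)$.

This gap is unusual, since a gradient normally costs only a constant factor more than the function [BS83]. That principle does not apply here. The fast forward circuit is exact only on convolutional inputs, while the gradient also measures changes that destroy the convolutional structure. Even so, the $d^2$ transforms are generated by only $O(nd)$ numbers, and fast matrix multiplication often exploits such redundancy. This raises a question:

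> *Is the factor $d^2$ in the conv-basis gradient necessary?*

Our answer involves two constants. The first is the matrix multiplication exponent $\omega$. The second is the dual exponent $\alpha$, the supremum of all $a$ for which an $N\times N^a$ matrix can be multiplied by an $N^a\times N$ matrix in $N^{2+o(1)}$ operations.

**Theorem 1.1** (Informal version of Theorem 4.8). *If the gradient of $1$-$\mathsf{conv}$ attention has arithmetic circuits with $\exp$ gates of size $n^{1+o(1)}d^\beta$, then*
$$\beta\ge 1/\alpha .$$

It was recently shown that $\alpha\ge 1/2$, and a lower bound excluding $\alpha>1/2$ has been announced; see [BG26, Section 1] for both. Theorem 1.1 does not use the announced lower bound. Together with it, the theorem says that the exponent $2$ of [LLS+24] cannot be lowered.

**Summary of contributions.**

- We prove $\beta\ge1/\alpha$. We also prove $\beta\ge 2\omega/3>4/3$ whenever $\omega>2$ (Theorem 4.8).
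- We show that for any $r\times r$ matrix, some circulant matrix contains independent copies of it on an $\Omega(1/\log r)$ fraction of its rows and columns (Lemma 4.5). Hence long convolutions simulate arbitrary attention patterns.
- We extend the bounds to inference with error $o(\epsilon)$, and to linear attention with a Toeplitz mask (Theorem 5.1).
- We show that approximating the gradient on a word RAM with $\beta<1.84$ would beat the fastest known algorithm for counting tetrahedra (Theorem 6.1).

**Comparison with earlier results.** (1) The lower bounds of [AS23, AS24, GHS+25] concern general scores. They assert near-quadratic hardness in $n$ even for small $d$, so they cannot hold for convolutional scores. (2) The circuit lower bound of [SXYY26] embeds one square matrix product in each head of a transformer. We embed many rectangular products in a single head that is cheap to evaluate. (3) Placing an ordinary $d\times d$ product in each group of $O(d)$ tokens gives only the exponent $\omega-1\le5/4$ [Ope26]. To reach $2$, we make the attention pattern itself carry out part of a fast algorithm. We know of no earlier lower bound that separates the two passes of conv-basis attention.

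## 2 Related Work

**FFT-based attention.** Luo et al. [LLC+21] and Choromanski et al. [CLC+22] evaluate linear attention with a Toeplitz mask using one convolution per feature–value pair. Alman and Song [AS25] combine FFTs with polynomial approximation to handle rotary embeddings.

**Hardness of attention and its gradient.** Alman and Song [AS23, AS24] find the same entry-size threshold for both passes. Gupta et al. [GHS+25] compute a gradient with $O(d)$ attention calls. Saha, Xu, Ye and Yu [SXYY26] prove lower bounds against circuits with $\exp$ gates by extracting independent matrix products through the Baur–Strassen theorem. We follow that general plan.

**Matrix multiplication and hypercliques.** Coppersmith [Cop82] proved $\alpha>0$, and Lotti and Romani [LR83] studied very long rectangular products. Our packing lemma labels group elements by the positions of their zero coordinates, a device taken from [CW90, CKSU05]. Our tetrahedron reduction uses Behrend's sets [Beh46] in the manner of [RS78, CFL83]. The hyperclique hypothesis is now known to be false [Fis26, ALP+26, CIMY26], and we do not assume it.

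## 3 Preliminary

Section 3.1 fixes the problem and the model of computation. Section 3.2 collects facts about matrix multiplication.

**Notations.** We write $[n]=\{1,\dots,n\}$. The $i$-th row of $A$ is $A_i$, and $\|A\|_\infty$ is its largest entry in absolute value. The symbols $\circ$ and $\otimes$ denote Hadamard and Kronecker products, and $\exp$ acts entrywise. The pairing $\langle\cdot,\cdot\rangle$ sums the products of corresponding entries, without conjugation. A submatrix may list its rows and columns in any order.

### 3.1 Basic Definitions for Attention and Circuits

Let $M\in\{0,1\}^{n\times n}$ be the causal mask, with $M_{ij}=1$ exactly when $i\ge j$. The matrix $\mathsf{conv}(b)$ has entry $b_{i-j+1}$ for $i\geq j$ and $0$ otherwise.

**Definition 3.1** ([LLS+24, Definitions 3.3 and 5.1]). For $Q,K,V\in\mathbb R^{n\times d}$, let
$$\mathrm{Att}(Q,K,V):=D^{-1}(M\circ\exp(QK^\top))V,$$
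where the diagonal matrix $D$ holds the row sums of $M\circ\exp(QK^\top)$. For $A_1,A_2,A_3,E\in\mathbb R^{n\times d}$ and $X,Y\in\mathbb R^{d\times d}$, let
$$L(X):=\tfrac12\|\mathrm{Att}(A_1X,A_2,A_3Y)-E\|_F^2 .$$
The gradient problem asks for $\nabla L(X)\in\mathbb R^{d\times d}$.

**Definition 3.2** ($\mathsf{conv}$ instance). An input is a *$\mathsf{conv}$ instance* if $M\circ(A_1XA_2^\top)=\mathsf{conv}(b)$ for some $b$ with $b_1\ge1$.

In the terms of [LLS+24], both the masked scores and their masked exponentials then have a $(1,1)$-non-degenerate $1$-$\mathsf{conv}$ basis, with no noise.

**Definition 3.3** (Circuit). A circuit is a straight-line program with arbitrary complex constants and gates $+,-,\times,\div,\exp$. It must not divide by zero on any valid input. Additions, subtractions and multiplications by constants are free. The *cost* is the number of remaining gates.

**Definition 3.4** (Achievable exponent). Let $s(n,d)$ be the least cost of a circuit that computes $\nabla L(X)$ on all $\mathsf{conv}$ instances. A number $\beta\ge0$ is *achievable* if there is $c\ge1$ such that, for every $\eta>0$,
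$$s(n,d)=O_\eta(n^{1+\eta}d^\beta)\qquad\text{for all } n\ge d^c .$$

The exponent $2$ is achievable by [LLS+24, Theorem C.17]. Restricting to long sequences, and making linear operations free, only strengthens our lower bounds.

### 3.2 Matrix Multiplication: Definitions and Properties

A tensor is a trilinear form over $\mathbb C$. Its rank $R(t)$ is the least number of products of three linear forms, one in each group of variables, that sum to $t$. We write $t\ge t'$ if $t'$ arises from $t$ by a linear substitution in each group. This implies $R(t)\ge R(t')$ and is preserved by Kronecker products. We write $\mu\odot t$ for the sum of $\mu$ copies of $t$ on disjoint variables. Set
$$\langle x,y,z\rangle:=\sum_{u\in[x]}\sum_{v\in[y]}\sum_{l\in[z]}\mathsf C_{uv}\mathsf A_{ul}\mathsf B_{vl},$$
$$\omega(a,b,c):=\lim_{N\to\infty}\log_N R(\langle\lceil N^a\rceil,\lceil N^b\rceil,\lceil N^c\rceil\rangle).$$
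Then $\omega=\omega(1,1,1)$ and $\alpha=\sup\{a:\omega(1,1,a)=2\}$. The function $\omega(\cdot,\cdot,\cdot)$ is monotone and homogeneous of degree one. We abbreviate
$$g(\xi):=\omega(\xi,\xi,1).$$

**Fact 3.5** (See [LR83]). *We have $g(\xi)\ge2\xi$ and $g(\xi)\ge(2\xi+1)\omega/3$.*

The first bound counts outputs. The second follows by multiplying the three cyclic rotations of the tensor.

**Fact 3.6** ([Sch81]). *Let $t=\langle x,y,z\rangle$. If $R(\mu\odot t)\le\mu\rho$ for an integer $\rho$, then $\omega(\ln x,\ln y,\ln z)\le\ln\rho$.*

Indeed, $(\mu\rho)\odot t^{\otimes j}\ge\mu\odot t^{\otimes(j+1)}$, so induction gives $R(\mu\odot t^{\otimes j})\le\mu\rho^j$ for all $j$.

The next theorem extends the bound $\omega\le 9/4$ of [Ope26]. It is due to Uznański and to Amanov, van den Berg and Zuiddam.

**Theorem 3.7** (Special case of [BG26, Theorem 2.2]). *For $0<\xi\le2$, we have $g(\xi)\le(1+\xi/2)^2$.*

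## 4 $\mathsf{conv}$ Lower Bound for Training

Section 4.1 introduces the tensor hidden in the gradient. Section 4.2 states our three constructions, and Section 4.3 combines them.

### 4.1 Key Concepts

**Definition 4.1** (Masked tensor). For a *mask* $T\in\mathbb C^{P\times P}$ and a matrix $Z\in\mathbb R^{P\times w}$, let
$$\Psi_{T,Z}(U,F,G):=\sum_{i,j}T_{ij}\langle U_i,F_j\rangle\langle Z_i,G_j\rangle=\sum_{i,j,a,b}T_{ij}Z_{ib}\,U_{ia}F_{ja}G_{jb}.$$
This is a tensor in three $P\times w$ matrices of variables $U,F,G$.

The following properties can be read off from the last expression.

**Fact 4.2.**

1. *$\Psi_{T\otimes T',Z\otimes Z'}=\Psi_{T,Z}\otimes\Psi_{T',Z'}$.*
2. *$\Psi_{I_\mu\otimes T,\mathbf 1_\mu\otimes Z}=\mu\odot\Psi_{T,Z}$.*
3. *If $T'$ is a submatrix of $T$, and $Z$ extends $Z'$ by zero rows accordingly, then $\Psi_{T,Z}\ge\Psi_{T',Z'}$.*

Attention scores have rank at most $d$, so a head cannot realize every filter. We work with filters that factor over small moduli.

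**Definition 4.3** (Residue mask). Let $p_1,\dots,p_\kappa$ be distinct primes with product $P$, and let $\tau_l:\mathbb Z_{p_l}\to\mathbb C$. The associated *residue mask* is
$$T_{ij}=\prod_{l\in[\kappa]}\tau_l((i-j)\bmod p_l),\qquad i,j\in\mathbb Z_P .$$
It is *positive* if every $\tau_l$ takes only positive real values.

By the Chinese remainder theorem, a residue mask is a Kronecker product of arbitrary circulant matrices of orders $p_1,\dots,p_\kappa$.

### 4.2 Constructions and Their Properties

The first construction turns a matrix multiplication algorithm into a mask.

**Lemma 4.4** (Algorithms as masks). *If $r\ge\max\{R(\langle x,x,z\rangle),\,x^2w\}$, then there are $\Gamma\in\mathbb C^{r\times r}$ and $Z\in\{0,1\}^{r\times w}$ with $\Psi_{\Gamma,Z}\ge\langle xw,xw,z\rangle$.*

Computing the larger product block by block takes $rw^2$ multiplications. This matches the $nd^2$ cost of the gradient, with $r$ tokens and dimension $w$. However, $\Gamma$ has no convolutional structure, and a general $r\times r$ matrix fits only into circulants of order $\Omega(r^2)$. The second construction almost removes this loss by storing many copies at once.

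**Lemma 4.5** (Packing). *For every sufficiently large $r$ there are integers $\mu,q$ with $e^{r/2}\le q\le32\mu r\ln r$ and the following property. For every $\Gamma\in\mathbb C^{r\times r}$, the matrix $I_\mu\otimes\Gamma$ is a submatrix of a $q\times q$ circulant matrix.*

The third construction realizes residue masks by attention heads.

**Lemma 4.6** (Masks as heads). *Let $T$ be a residue mask with primes $p_1,\dots,p_\kappa$, and let $Z\in\mathbb R^{P\times w}$. Put $n=3P$ and $d=1+\sum_lp_l+3w$. Then $R(\Psi_{T,Z})\le12\cdot3^\kappa\, s(n,d)$.*

### 4.3 Main Theoretical Result

Together, the three lemmas bound the slope of $g$ by $\beta$ wherever $g$ exceeds the trivial bound $2\xi$.

**Lemma 4.7** (Slope bound). *If $\beta$ is achievable, then for all $\xi,\theta>0$,*
$$g(\xi+\theta)\le\max\{g(\xi),\,2\xi+\theta\}+\beta\theta .$$

**Theorem 4.8** (Main result for training). *Every achievable $\beta$ satisfies $\beta\ge1/\alpha$. If $\omega>2$, it also satisfies $\beta\ge2\omega/3$.*

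*Proof sketch.* The full proof is in Appendix B.4. Follow the parabola of Theorem 3.7 to the point where its slope is $\beta$. Lemma 4.7 lets us continue along the tangent line, which meets $2\xi$ at $\xi=\beta$. Thus $\omega(\beta,\beta,1)=2\beta$. The second bound compares Lemma 4.7 with Fact 3.5 at $\xi=1$. ∎

**Corollary 4.9.** *If $\alpha=1/2$, then the least achievable exponent is exactly $2$.*

For comparison, the loss itself takes $O(nd\log n)$ operations plus two $n\times d\times d$ matrix products. For $n=d^c$, Theorem 3.7 bounds its cost by $nd^{1+1/(4c)+o(1)}$. On long sequences the forward exponent tends to $1$, whereas the backward exponent exceeds $4/3$ as soon as $\omega>2$.

## 5 $\mathsf{conv}$ Lower Bound for Inference

Suppose $\|M\circ(QK^\top)-\mathsf{conv}(b)\|_\infty\le\epsilon\le1/5$ for some $b$ with $b_1\ge1$. On such inputs, [LLS+24, Theorem 4.4] approximates $\mathrm{Att}(Q,K,V)$ with entrywise error $O(\epsilon)\|V\|_\infty$ in $O(nd\log n)$ time.

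We say a circuit has *error $o(\epsilon)$* if its error on all such inputs is at most $\phi(\epsilon)\|V\|_\infty$, where $\phi(\epsilon)/\epsilon\to0$ as $\epsilon\to0$. The function $\phi$ may depend on $n$ and $d$.

**Theorem 5.1** (Main result for inference). *Theorem 4.8 remains true when $s(n,d)$ denotes the least cost of either of the following:*

1. *an inference circuit with error $o(\epsilon)$;*
2. *a circuit computing $(T\circ(QK^\top))V$ for all real Toeplitz $T$ and all $Q,K,V\in\mathbb R^{n\times d}$.*

*Proof sketch.* Each circuit yields the bilinear forms $\partial\Psi_{T,Z}/\partial U$, so Lemma 4.6 still holds. Details are in Appendix C. ∎

So if $\alpha=1/2$, any improvement in the order of the error costs an extra factor $d^{1-o(1)}$. Under the same condition, the algorithms of [LLC+21, CLC+22] have the optimal exponent.

## 6 Approximate Gradients

Theorem 4.8 concerns exact circuits. We now allow inverse-polynomial error, as in [LLS+24, Theorem 5.6], and arbitrary word RAM algorithms. A *tetrahedron* in a 3-uniform hypergraph is a set of four vertices whose four triples are all edges.

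**Theorem 6.1** (Main result for approximation). *Let $\beta\ge1$. Consider $\mathsf{conv}$ instances with $d\le6\sqrt n$ and $O(\log n)$-bit entries in $[-1,1]$. Suppose their gradients can be computed with entrywise error $n^{-2}$ in time $n^{1+o(1)}d^\beta$. Then tetrahedra in $N$-vertex hypergraphs can be counted in time $N^{2+\beta+o(1)}$.*

*Proof sketch.* We support each factor of the filter on a progression-free set. On that support, a single inner product of dimension $2N$ tests two faces of a tetrahedron. The full proof is in Appendix D. ∎

The gradient exponent $\beta=2$ corresponds to exhaustive search. The fastest tetrahedron algorithm we know takes $O(N^{3.8403})$ time [BG26], so any $\beta<1.84$ would improve it.

## 7 Conclusion

Convolutional scores make attention cheap to evaluate, but their gradients can perform rectangular matrix multiplication. The exponent of $d$ in the backward pass lies between $1/\alpha$ and $2$, and these bounds coincide at the announced value $\alpha=1/2$.

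# Appendix

**Roadmap.** Section A discusses the scope of the results. Section B proves the statements of Section 4. Sections C and D prove Theorems 5.1 and 6.1.

## A Further Discussion

**Known heads.** Our hard inputs are self-attention instances, with $A_1=A_2=A_3$. The proofs allow a different circuit for each choice of $X$, $Y$ and filter. Hence neither basis recovery nor preprocessing of the filter accounts for the lower bound.

**Limitation.** Corollary 4.9 is conditional on $\alpha\le1/2$. We know of that bound from the report in [BG26] and have not verified its proof.

In our hard instances, $n$ is a polynomial in $d$ whose degree is very large and grows as $\beta\to2$. Thus we exclude a fixed saving in the exponent of $d$. We do not exclude a saving at $n=d^c$ that vanishes as $c$ grows.

For approximate gradients we prove only the reduction of Theorem 6.1. We do not determine the best dependence on $k$.

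## B Technical Details About the Training Lower Bound

Sections B.1–B.3 give the three constructions. Section B.4 proves the slope bound and the main theorem.

### B.1 Algorithms as Masks

*Proof of Lemma 4.4.* Take a decomposition with $r$ terms, adding zero terms if necessary:
$$\langle x,x,z\rangle=\sum_{j\in[r]}\Big(\sum_{u,v\in[x]}\gamma_{uv,j}\mathsf C_{uv}\Big)\varphi_j(\mathsf A)\,\psi_j(\mathsf B),\tag{1}$$
where $\varphi_j,\psi_j$ are linear forms. Index $x^2w$ of the $r$ rows by triples $(u,v,b)\in[x]^2\times[w]$. Set $\Gamma_{(u,v,b),j}=\gamma_{uv,j}$, and let $Z_{(u,v,b)}$ be the $b$-th standard basis vector. All other rows of $\Gamma$, $Z$ and $U$ are zero.

Split the variables of $\langle xw,xw,z\rangle$ into $x\times z$ blocks $\mathsf A^{a},\mathsf B^{b}$ and $x\times x$ blocks $\mathsf C^{ab}$, for $a,b\in[w]$. Substitute
$$U_{(u,v,b),a}=\mathsf C^{ab}_{uv},\qquad F_{ja}=\varphi_j(\mathsf A^a),\qquad G_{jb}=\psi_j(\mathsf B^b).$$
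Then
$$\begin{aligned}\Psi_{\Gamma,Z}(U,F,G)&=\sum_{a,b}\sum_j\sum_{u,v}\gamma_{uv,j}\,\mathsf C^{ab}_{uv}\,\varphi_j(\mathsf A^a)\,\psi_j(\mathsf B^b)\\&=\sum_{a,b}\sum_{u,v,l}\mathsf C^{ab}_{uv}\mathsf A^a_{ul}\mathsf B^b_{vl},\end{aligned}$$
where the first step uses Definition 4.1 and the second applies Eq. (1) to each pair $(a,b)$. The last expression is $\langle xw,xw,z\rangle$. ∎

### B.2 Packing Matrices into Circulants

*Proof of Lemma 4.5.*

**Construction.** Let $h=\lceil r/(4\ln r)\rceil$. For large $r$, the prime number theorem gives distinct primes $\pi_1,\dots,\pi_{2h}\in(r,2r]$. Let $q$ be their product, and identify $\mathbb Z_q$ with $\prod_u\mathbb Z_{\pi_u}$. The elements of $[r]$ are distinct nonzero residues in every coordinate.

A *block* is a pair $(l,y)$, where $l\in[h]$ and $y$ assigns a nonzero residue to each coordinate outside $\{l,l+h\}$. Let $\mu$ be the number of blocks. For $i,j\in[r]$, select these elements of $\mathbb Z_q$:

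| | coordinate $l$ | coordinate $l+h$ | other coordinates |
|---|---|---|---|
| row $(l,y,i)$ | $i$ | $0$ | $y$ |
| column $(l,y,j)$ | $0$ | $-j$ | $y$ |

Each selected element has exactly one zero coordinate, which reveals $l$. So the selected rows are distinct, and so are the selected columns.

Define $f:\mathbb Z_q\to\mathbb C$ as follows. If $\delta$ is supported on a pair $\{l,l+h\}$, with $\delta_l=i\in[r]$ and $\delta_{l+h}=j\in[r]$, put $f(\delta)=\Gamma_{ij}$. Otherwise put $f(\delta)=0$. Our circulant has entry $f(a-b)$ in position $(a,b)$.

**Correctness.** Let $\delta$ be row $(l,y,i)$ minus column $(l',y',j)$. If the two blocks are equal, then $f(\delta)=\Gamma_{ij}$.

For arbitrary blocks, the row vanishes at coordinate $l+h$ and the column does not, so $\delta_{l+h}\ne0$. Likewise $\delta_{l'}\ne0$. If $f(\delta)\neq0$, these two coordinates must form a pair, so $l=l'$. All other coordinates of $\delta$ must vanish, so $y=y'$. Hence the selected submatrix is $I_\mu\otimes\Gamma$.

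**Size.** We have $q\ge r^{2h}\ge e^{r/2}$. Moreover,
$$\mu=\sum_{l\in[h]}\ \prod_{u\notin\{l,l+h\}}(\pi_u-1)\ \ge\ h\cdot\frac{q}{4r^2}\Big(1-\frac{2h}{r}\Big)\ \ge\ \frac{q}{32r\ln r},$$
where the second step uses $r<\pi_u\le2r$, and the last uses $2h/r\le1/2$ and the choice of $h$. ∎

We also need the standard carry-free embedding.

**Claim B.1.** *If $C$ is a $q\times q$ circulant and $p\ge(2q)^m$, then $C^{\otimes m}$ is a submatrix of a $p\times p$ circulant.*

*Proof.* Map an index $i\in\{0,\dots,q-1\}^m$ to $\sum_u i_u(2q)^{u-1}$. The difference of the images of $i$ and $j$ has absolute value below $(2q)^m/2$, so it is determined by its residue modulo $p$. It in turn determines every $i_u-j_u\in(-q,q)$, by reducing modulo $2q$ one digit at a time. These differences determine $(C^{\otimes m})_{ij}$. ∎

### B.3 Masks as Attention Heads

**Definition B.2** (The hard instance). Let $T$ be a positive residue mask, and let $Z,U,F,G\in\mathbb R^{P\times w}$. Number the $n=3P$ tokens from $0$, and set $A_1=A_2=A_3=A$.

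Row $i$ of $A$ begins with a $1$, followed by the one-hot encodings of $i\bmod p_1,\dots,i\bmod p_\kappa$. It ends with three blocks of length $w$, given for $0\le j<P$ by:

| token | query block | key block | value block |
|---|---|---|---|
| $j$ | $0$ | $G_j$ | $F_j$ |
| $P+j$ | $0$ | $-G_j$ | $-F_j$ |
| $2P+j$ | $Z_j$ | $0$ | $0$ |

The remaining data are as follows.

- $X$ is block diagonal with blocks $x_0,X_1,\dots,X_\kappa,\mathbf 0_{3w\times3w}$. Here $(X_l)_{uv}=\ln\tau_l(u-v)$ and $x_0=1-\sum_l\ln\tau_l(0)$.
- $Y$ is the coordinate projection onto the value block.
- For $0\le i<P$, let $\sigma_i=\sum_{t=0}^{2P+i}\prod_l\tau_l(t\bmod p_l)$. Row $2P+i$ of $E$ holds $-\sigma_iU_i$ in its value block. All other entries of $E$ are zero.

Finally, let $\Delta\in\mathbb R^{d\times d}$ be $I_w$ in the (query, key) block and zero elsewhere. Put $\mathcal O(\epsilon):=\mathrm{Att}(A(X+\epsilon\Delta),A,AY)$.

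**Lemma B.3.** *Definition B.2 gives a $\mathsf{conv}$ instance with the following properties.*

- *Part 1. The derivative $\mathcal O'(0)$ is supported on the value blocks of the last $P$ rows. In row $2P+i$, that block equals $\frac{2}{\sigma_i}\sum_jT_{ij}\langle Z_i,G_j\rangle F_j$.*
- *Part 2. For any target matrix $E$, we have $\langle\nabla L(X),\Delta\rangle=-\langle E,\mathcal O'(0)\rangle$. For the target above, this equals $2\Psi_{T,Z}(U,F,G)$.*

*Proof.* We have $(AXA^\top)_{ij}=x_0+\sum_l\ln\tau_l((i-j)\bmod p_l)$. This depends only on $i-j$ and equals $1$ on the diagonal, so the input is a $\mathsf{conv}$ instance.

**Proof of Part 1.** Adding $\epsilon\Delta$ changes each score by $\epsilon$ times the inner product of a query block and a key block. The first $2P$ query blocks vanish, so those output rows do not depend on $\epsilon$.

Token $2P+i$ sees both token $j$ and token $P+j$, at offsets congruent to $i-j$ modulo $P$. Cancel the common factor $e^{x_0}$ in its softmax. The numerator of its output is then
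$$\sum_{j=0}^{P-1}T_{ij}\big(e^{\epsilon\langle Z_i,G_j\rangle}-e^{-\epsilon\langle Z_i,G_j\rangle}\big)F_j .$$
At $\epsilon=0$, the numerator vanishes and the denominator is $\sigma_i$. The quotient rule gives the claim.

**Proof of Part 2.** The chain rule gives $\langle\nabla L(X),\Delta\rangle=\langle\mathcal O(0)-E,\mathcal O'(0)\rangle$. The last $P$ rows of $\mathcal O(0)$ vanish, so $\langle\mathcal O(0),\mathcal O'(0)\rangle=0$. It remains to substitute $E$ and Part 1. ∎

The next lemma is the classical argument of [Str73, BS83], with $\exp$ gates included as in [SXYY26].

**Lemma B.4.** *Let $t(U,F,G)$ be a tensor, and consider a circuit of cost $s$ that is valid on all real inputs.*

- *Part 1. If it computes all the bilinear forms $\partial t/\partial U$ from $(F,G)$, then $R(t)\le4s$.*
- *Part 2. If it computes $t$, then $R(t)\le12s$.*

*Proof.* **Proof of Part 1.** Every gate is analytic at the origin. Write $y^{(1)}$ and $y^{(2)}$ for the linear and quadratic parts of the Taylor series of a gate $y$. If $y$ is $uv$, $u/v$ or $\exp(v)$, then $y^{(2)}$ is a linear combination of the operands' quadratic parts and at most two products, $u^{(1)}v^{(1)}$ and $(v^{(1)})^2$. Free gates introduce no new products.

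By induction, all outputs lie in the span of at most $2s$ products of two linear forms. The part of each product that is bilinear in $(F,G)$ is a sum of two terms of the form $\varphi(F)\psi(G)$. So $4s$ such terms span all the outputs, which gives $R(t)\le4s$.

**Proof of Part 2.** Reverse-mode differentiation adds at most two charged gates for each charged gate, and it divides only by existing denominators. It therefore computes $\partial t/\partial U$ at cost at most $3s$. Set $U=0$ and apply Part 1. ∎

*Proof of Lemma 4.6.* First let $T$ be positive. Once $T$ and $Z$ are fixed, every input entry in Definition B.2 is an affine function of $(U,F,G)$. By Lemma B.3, the gradient circuit computes $\Psi_{T,Z}$ at cost $s(n,d)$. Lemma B.4 gives $R(\Psi_{T,Z})\le12s(n,d)$.

For general $T$, choose a large real number $B$ and write
$$\tau_l=(\operatorname{Re}\tau_l+B)+\mathbf i(\operatorname{Im}\tau_l+B)-(1+\mathbf i)B .$$
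This is a linear combination of three positive functions. Hence $T$ is a linear combination of $3^\kappa$ positive residue masks. The lemma follows because $\Psi_{T,Z}$ is linear in $T$ and rank is subadditive. ∎

### B.4 Proof of Main Theorem

*Proof of Lemma 4.7.* Let $c$ be as in Definition 3.4. Fix integers $x,z\ge1$ and $w\ge2$. Fix $r\ge\max\{R(\langle x,x,z\rangle),x^2w\}$, large enough that Lemma 4.5 applies and $e^{r/2}>r^c$. We first prove
$$\omega(\ln(xw),\ln(xw),\ln z)\le\ln(64\,r\ln r)+\beta\ln w .\tag{2}$$

**Construction.** Take $\Gamma$ from Lemma 4.4. By Lemma 4.5, some $q\times q$ circulant $C$ contains $I_\mu\otimes\Gamma$. Fix $\kappa$ with $w^\kappa\ge2q$.

Let $m$ be a growing integer, and put $\ell=\kappa m$. The constants in $O(\cdot)$ below are independent of $m$. Bertrand's postulate gives distinct primes
$$p_1,\dots,p_\kappa\in[(2q)^m,\,2^\kappa(2q)^m].$$
By Claim B.1, for each $p_l$ there is a circulant of that order containing $C^{\otimes m}$. The residue mask $T$ formed from these circulants contains $C^{\otimes\ell}$, and hence contains $I_{\mu^\ell}\otimes\Gamma^{\otimes\ell}$. By Fact 4.2 and Lemma 4.4, there is a real matrix $Z$ with $w^\ell$ columns such that
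$$\Psi_{T,Z}\ge\mu^\ell\odot\langle(xw)^\ell,(xw)^\ell,z^\ell\rangle .\tag{3}$$

**Cost.** The parameters of Lemma 4.6 satisfy
$$n=3\prod_lp_l=\Theta((2q)^\ell),\qquad d=1+\sum_lp_l+3w^\ell=\Theta(w^\ell),$$
where the estimate for $d$ uses $(2q)^m\le w^\ell$. Since $q>r^c\ge w^c$, we have $n\ge d^c$ for large $m$. Lemma 4.6 and achievability give, for every $\eta>0$,
$$R(\Psi_{T,Z})=O\big((2q)^{(1+\eta)\ell}w^{\beta\ell}\big).$$
By Eq. (3), Fact 3.6 and homogeneity,
$$\ell\cdot\omega(\ln(xw),\ln(xw),\ln z)\le\ln\Big(1+O\big((2q)^{(1+\eta)\ell}w^{\beta\ell}/\mu^\ell\big)\Big).$$
Note that $q\ge\mu$. Divide by $\ell$, let $m\to\infty$, and then let $\eta\to0$. The resulting bound is $\ln(2q/\mu)+\beta\ln w$. Since $q\le32\mu r\ln r$, this proves Eq. (2).

**Passing to exponents.** For large $N$, take $x=\lceil N^\xi\rceil$, $w=\lceil N^\theta\rceil$, $z=N$ and
$$r=\max\{R(\langle x,x,z\rangle),x^2w\}=N^{\max\{g(\xi),\,2\xi+\theta\}+o(1)}.$$
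By monotonicity and homogeneity, the left side of Eq. (2) is at least $g(\xi+\theta)\ln N$. Divide by $\ln N$ and let $N\to\infty$. ∎

*Proof of Theorem 4.8.*

**The bound $1/\alpha$.** Fact 3.5 and Theorem 3.7 give $g(2)=4$. So $\alpha\ge1/2$, and the bound holds for $\beta\ge2$. Lemma 4.7 with $\xi=2$ and $\theta=1$ gives $6\le g(3)\le5+\beta$, so $\beta\ge1$.

Now let $1<\beta<2$. Define
$$\lambda(\xi):=\beta\xi+\beta(2-\beta),\qquad\xi_0:=2\beta-2 .$$
Theorem 3.7 gives $g(\xi_0)\le\beta^2=\lambda(\xi_0)$. Also,
$$\lambda(\xi)-2\xi=(2-\beta)(\beta-\xi)\ge0\qquad\text{for }\xi\le\beta .\tag{4}$$
For an integer $J\geq1$, put $\theta=(2-\beta)/J$ and $\xi_j=\xi_0+j\theta$, so that $\xi_J=\beta$. We claim that $g(\xi_j)\le\lambda(\xi_j)+\theta$ for $0\le j\le J$. This holds for $j=0$. If it holds for some $j<J$, then
$$\begin{aligned}g(\xi_{j+1})&\le\max\{g(\xi_j),2\xi_j+\theta\}+\beta\theta\\&\le\lambda(\xi_j)+\theta+\beta\theta\\&=\lambda(\xi_{j+1})+\theta,\end{aligned}$$
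where the first step is Lemma 4.7, the second uses the induction hypothesis and Eq. (4), and the third uses the definition of $\lambda$.

Letting $J\to\infty$ gives $g(\beta)\le\lambda(\beta)=2\beta$. By homogeneity and Fact 3.5, $\omega(1,1,1/\beta)=2$. Hence $\alpha\ge1/\beta$.

If $\beta=1$, then every $\beta'\in(1,2)$ is achievable. Letting $\beta'\to1$ gives $\alpha\ge1$.

**The bound $2\omega/3$.** Suppose $\omega>2$, and take $\xi=1$ and $\theta=\omega-2$. Fact 3.5 and Lemma 4.7 give
$$\omega+\tfrac{2\omega}{3}\theta\le g(1+\theta)\le\omega+\beta\theta .$$
Hence $\beta\ge2\omega/3$. This part does not use Theorem 3.7. ∎

## C Technical Details About the Inference Lower Bound

*Proof of Theorem 5.1.* Section B.4 depends on the computational problem only through Lemma 4.6. That lemma reduces to the case of positive masks. So it suffices to show $R(\Psi_{T,Z})\le12s(n,d)$ for every positive residue mask $T$.

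**Proof of Part 1.** Fix $Z$, and run the circuit on the input $(A(X+\epsilon\Delta),A,AY)$ from Definition B.2. The matrices $AX$ and $A\Delta$ do not depend on $F$ or $G$, so this input is affine in $(\epsilon,F,G)$.

For fixed real $F,G$, the masked scores are within $|\epsilon|\max_{i,j}|\langle Z_i,G_j\rangle|$ of a convolution matrix with diagonal $1$. The output is therefore $\mathcal O(\epsilon)+o(|\epsilon|)$. It is also analytic near $\epsilon=0$, so its derivative there is exactly $\mathcal O'(0)$.

Forward-mode differentiation in $\epsilon$ computes this derivative at cost at most $3s(n,d)$. By Part 1 of Lemma B.3, its entries include all the forms $\partial\Psi_{T,Z}/\partial U_{ia}$, up to the nonzero constants $2/\sigma_i$. Part 1 of Lemma B.4 gives the required bound.

**Proof of Part 2.** A residue mask is Toeplitz, and $\partial\Psi_{T,Z}/\partial U=(T\circ(ZG^\top))F$. Extend $T$ periodically to order $n$, and pad $Z,G,F$ with zeros to size $n\times d$. Part 1 of Lemma B.4 applies again. ∎

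## D Technical Details About Approximate Gradients

A set $S\subset\mathbb Z$ is *progression-free* if $u+u'=2v$ with $u,u',v\in S$ forces $u=u'=v$.

**Fact D.1** (After [Beh46]). *The integers in $(-N,N)$ can be partitioned into $2^{O(\sqrt{\log N})}$ progression-free sets in time $N^{1+o(1)}$.*

*Proof.* Shift the integers by $N$. Write each with $m=\lceil\sqrt{\log_2(2N)}\rceil$ digits in base $2^m$. Color it by the leading bits of its digits together with the sum of the squared digits. This uses $2^{O(m)}$ colors.

Suppose $u,u',v$ have the same color and $u+u'=2v$. Their digits satisfy $|u_l+u'_l-2v_l|<2^m$. Working upward from the lowest digit gives $u_l+u'_l=2v_l$ for every $l$. The three digit vectors lie on one sphere, so they coincide. ∎

*Proof of Theorem 6.1.* Let $H(\cdot,\cdot,\cdot)$ be the edge indicator, taken to be zero unless its arguments are distinct elements of $[N]$. Then $24$ times the number of tetrahedra equals
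$$\sum_{x,y\in[N]^2}H(x_1,x_2,y_1)\,H(x_1,y_1,y_2)\,H(x_1,x_2,y_2)\,H(x_2,y_1,y_2).\tag{5}$$
For each pair $S_1,S_2$ of classes from Fact D.1, we compute the part of this sum with $x_1-y_1\in S_1$ and $x_2-y_2\in S_2$.

**Construction.** Choose primes $p_1\in(2N,4N)$ and $p_2\in(4N,8N)$, and let $w=2N$. View $[N]^2$ as a subset of $\mathbb Z_{p_1}\times\mathbb Z_{p_2}$. Let $T$ be the residue mask whose factor $\tau_l$ is the indicator of $S_l$ modulo $p_l$. For $x,y\in[N]^2$ and $a\in[w]$, set
$$\begin{aligned}U_{xa}&=H(x_1,x_2,a-x_1)\,\mathbf 1[2x_1-a\in S_1],&F_{ya}&=H(a-y_1,y_1,y_2)\,\mathbf 1[a-2y_1\in S_1],\\Z_{xa}&=H(x_1,x_2,a-x_2)\,\mathbf 1[2x_2-a\in S_2],&G_{ya}&=H(a-y_2,y_1,y_2)\,\mathbf 1[a-2y_2\in S_2].\end{aligned}$$
All other rows are zero.

**Correctness.** Since $p_l>2N$, we have $T_{xy}=1$ exactly when $x_1-y_1\in S_1$ and $x_2-y_2\in S_2$. Suppose this holds and $U_{xa}F_{ya}\ne0$. Then
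$$2x_1-a,\qquad x_1-y_1,\qquad a-2y_1$$
is a progression in $S_1$, which forces $a=x_1+y_1$. For this $a$, both indicators equal $1$. Therefore
$$\langle U_x,F_y\rangle=H(x_1,x_2,y_1)H(x_1,y_1,y_2).$$
In the same way, $\langle Z_x,G_y\rangle$ is the product of the other two factors in Eq. (5). So $\Psi_{T,Z}(U,F,G)$ is the desired partial sum.

**Precision.** Write $\tau_l=(e^{\tau_l}-1)/(e-1)$. This expresses $T$ as a linear combination, with bounded coefficients, of four positive residue masks $T'$ whose factors take values in $\{1,e\}$.

For each $T'$, build the instance of Definition B.2 with $U/(8n)$ in place of $U$. Here $n=3p_1p_2>12N^2$ and $d\le19N\le6\sqrt n$. The entries of $A,X,Y$ lie in $\{-1,0,1\}$. Those of $E$ lie in $(-1,1)$, because $\sigma_i\le e^2n$. Round $E$ to within $n^{-5}$ and run the assumed algorithm.

Before rounding, Lemma B.3 gives $4n\langle\nabla L(X),\Delta\rangle=\Psi_{T',Z}(U,F,G)$. There are two sources of error in $\langle\nabla L(X),\Delta\rangle$.

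- Since $\sigma_i\ge2\sum_jT'_{ij}$, we have $\|\mathcal O'(0)\|_\infty\le w\le\sqrt n$. By Part 2 of Lemma B.3, rounding contributes at most $nw^2\cdot n^{-5}\le n^{-3}$.
- The algorithm contributes at most $wn^{-2}\le n^{-3/2}$.

Combining the four calls gives the integer $\Psi_{T,Z}(U,F,G)$ with error $O(n^{-1/2})$. For large $N$, rounding recovers it exactly.

**Running time.** There are $N^{o(1)}$ pairs of classes. Each uses four instances with $n=\Theta(N^2)$ and $d=\Theta(N)$. The numbers $\sigma_i$ are prefix sums, so each instance can be written down in $N^{3+o(1)}$ time. Solving it takes $N^{2+\beta+o(1)}$ time. Since $\beta\ge1$, the total is $N^{2+\beta+o(1)}$. ∎
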